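\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{restatedinner}{Theorem}
\newenvironment{restated}[1]{\renewcommand\therestatedinner{#1}\restatedinner}{\endrestatedinner}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
\textbf{\Large A Short Convergence Proof for Generalized Q-learning in Non-stationary and Varying-discounting Markov Decision Processes}

\vspace{0.8cc}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Convergence proofs for Q-learning usually treat the whole table of estimates as one stochastic approximation scheme.
Chen and Allen take this route for generalized Q-learning in Non-stationary and Varying-discounting Markov Decision Processes (NVMDPs): they rescale the process to obtain a contraction and then extend the theory of Tsitsiklis.
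We prove their theorem, at full strength, in about a page.
The proof runs backward in time and handles one table entry at a time, measuring the noise against the optimal values instead of the current estimates.
It needs no contraction, no auxiliary MDP, and no bound on the iterates.
The only result it quotes is that a martingale bounded in $L^2$ converges.
As a supplement, we give a short proof of their policy improvement bound for Trust Region Policy Optimization (TRPO), with one assumption removed.

\vspace{0.95cc}
\noindent{\it Key words}: Markov Decision Processes, varying discounting, generalized Q-learning, backward induction, TRPO
\end{abstract}

\section{Introduction}\label{sec:intro}

In Reinforcement Learning (RL), an agent learns to act in a Markov Decision Process (MDP) from sampled transitions.
Q-learning does so by keeping a table of action-value estimates and moving one entry at a time toward a \textit{target}, which is computed from the latest transition and from the table itself.
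The \textbf{generalized Q-learning} of Lan et al. \cite{Lan} keeps several tables, called \textit{tracks}, and lets the target depend on the recent history of all of them.

Chen and Allen \cite{CA} carry this algorithm over to \textbf{NVMDPs}, in which the dynamics change with time and the discount rates depend on both the time and the transition.
Individual rates may be larger than 1.
Their main convergence result \cite[Theorem 3.3]{CA} states that, for episodes of horizon $H$, every estimate converges with probability 1 (w.p. 1) to the value computed by dynamic programming.
The purpose of this work is to prove that theorem more simply.

\subsection{Convergence Proofs in Classic MDPs}

For stationary MDPs with a fixed discount rate $\gamma < 1$, called \textbf{classic MDPs} in \cite{CA}, several proofs are available.
In 1992, Watkins and Dayan \cite{WD} use an auxiliary action-replay process.
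Regehr and Ayoub \cite{RA} give a detailed elementary version of this argument, quoting the Robbins--Monro theorem.
In 1994, Tsitsiklis \cite{Tsi} and Jaakkola et al. \cite{JJS} prove general theorems on stochastic approximation with a contraction, and in 2000 Borkar and Meyn \cite{BM} argue through ordinary differential equations (ODEs).
In a 2026 survey, Belomestny et al. \cite{Bel} use the martingale convergence theorem to control weighted sums of the noise in a bounded recursion.

One idea from this literature is central for us.
Szepesv\'ari and Littman \cite{SL} compare Q-learning with a process whose targets use the optimal values, so that its noise does not depend on the estimates.
The same centering appears in the finite-time analyses of Jin et al. \cite{Jin} and Wainwright \cite{Wai}.

\subsection{Convergence Proofs with a Finite Horizon}

With a finite horizon, the estimates at time $t$ are computed only from those at time $t + 1$.
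It has been observed before that convergence should therefore spread backward from the last step.
Halperin \cite{Hal} remarks that stochastic approximation can be applied stage by stage.
De Asis et al. \cite{DeAsis} describe the same effect for fixed-horizon methods and, under additional assumptions, prove convergence results by ODEs and by induction on the horizon.
Vivek and Bhatnagar \cite{VB} prove convergence of finite-horizon Q-learning with a single track by checking the hypotheses of \cite{BM}.

The only proof we know at the generality of \cite[Theorem 3.3]{CA} is the original one.
It builds a stationary MDP with rescaled rewards and discount rates, and identifies the optimal values of that MDP through the optimality theory of NVMDPs.
It then extends the boundedness and convergence theorems of \cite{Tsi} to updates with histories and verifies their four assumptions.
A separate Borel--Cantelli argument deals with the random choice of track.

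\subsection{Our Contributions}

The statements appear in the main text, and \textbf{the proofs are collected in Appendix \ref{sec:proofs}}.
No result of \cite{CA} is used in them.
Backward induction and the centering of the noise are the known ideas credited above; what we add is a complete argument that needs almost nothing else.

\begin{itemize}
\setlength{\itemsep}{0pt}
\item[$\square$] We prove the convergence of generalized Q-learning in NVMDPs (Theorem \ref{thm:main}) from one elementary lemma on real sequences (Lemma \ref{lem:avg}) and the convergence of two martingales.

\item[$\square$] We note that the same proof allows rewards of finite variance, continuous target functions, and exploration of the reachable states only. It also applies to classic MDPs (Section \ref{sec:scope}).

\item[$\square$] Independently of the above, we give a short proof of the TRPO bound \cite[Theorem 4.4]{CA} that does not need the extra assumption made there (Theorem \ref{thm:trpo}).
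\end{itemize}

\section{The NVMDP Framework}\label{sec:nvmdp}

NVMDPs combine non-stationary dynamic programming, as developed by Hinderer \cite{Hin}, with the transition-based discounting studied by White \cite{White}.
We recall only the definitions that we need.

The state space $S$ and the action space $A$ are finite.
If action $a$ is taken in state $s$ at time $t \ge 0$, the next state and the reward $(s', r)$ have law $p_t(\cdot | s, a)$, and all later rewards are multiplied by the discount rate $\gamma_{t + 1}(s, a, s')$.

\begin{assumption}\label{asm:basic}
The discount rates are non-negative real numbers, and all rewards satisfy $|r| \le R_B$ for a constant $R_B$.
\end{assumption}

Two further standing assumptions in \cite{CA} restrict long products of discount rates.
Neither is needed in Section \ref{sec:tab}, and one of them is recalled in Section \ref{sec:trpo}.

\section{Tabular Solution Methods}\label{sec:tab}

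In this section, we define the limit of the algorithm, state the convergence theorem, and discuss what else its proof covers.
The horizon $H$ is fixed throughout.

\subsection{Dynamic Programming}

Value iteration with horizon $H$ \cite[Algorithm 2]{CA} starts from $\hat Q^*_H = 0$ and computes, for $t = H - 1, \dots, 0$,
\begin{equation}\label{eq:dp}
\begin{aligned}
\hat V^*_{t + 1}(s') &= \max_{a'} \hat Q^*_{t + 1}(s', a') \ , \\
\hat Q^*_t(s, a) &= \E^{s', r \sim p_t(\cdot | s, a)} \big[ r + \gamma_{t + 1}(s, a, s') \hat V^*_{t + 1}(s') \big] \ .
\end{aligned}
\end{equation}
This recursion is the only property of $\hat Q^*$ that we use.

\subsection{Generalized Q-learning}

The algorithm \cite[Algorithm 4]{CA} has $n$ tracks, each of which remembers $l$ estimates of every action-value.
For $0 \le t \le H$, the entry $\hat Q^{(i, j)}_t(s, a)$ is the $j$-th newest estimate in track $i$, and all entries start at 0.
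We write $\bm{\hat Q}_t(s, \cdot) \in \mathbb{R}^{|A| \times n \times l}$ for the array of entries belonging to $(t, s)$.
Track $i$ forms its targets with a function $f_i: \mathbb{R}^{|A| \times n \times l} \rightarrow \mathbb{R}$, subject to the two conditions of Lan et al. \cite{Lan}:

\begin{assumption}\label{asm:max}
If $Q^{(u, v)}(a) = q(a)$ for all $a, u, v$, then $f_i(\bm Q) = \max_a q(a)$.
\end{assumption}

\begin{assumption}\label{asm:lip}
For all arrays $\bm Q$ and $\bm Q'$,
\begin{equation*}
|f_i(\bm Q) - f_i(\bm Q')| \le \max_{a, u, v} \big| Q^{(u, v)}(a) - {Q'}^{(u, v)}(a) \big| \ .
\end{equation*}
\end{assumption}

Number the iterations $k = 0, 1, 2, \dots$ consecutively over all episodes.
At iteration $k$, the agent visits a triple $x_k = (t, s, a)$ with $t < H$ and has a step size $\alpha_k \in [0, 1]$.
It observes an outcome $(s'_k, r_k)$ and draws a track $i_k$.
For $i = i_k$, it shifts the history by $\hat Q^{(i, j)}_t(s, a) \leftarrow \hat Q^{(i, j - 1)}_t(s, a)$ for $j = l, \dots, 2$, and then sets
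\begin{equation}\label{eq:update}
\begin{aligned}
\hat Q^{(i, 1)}_t(s, a) \leftarrow {} & (1 - \alpha_k) \hat Q^{(i, 1)}_t(s, a) \\
& + \alpha_k \Big( r_k + \gamma_{t + 1}(s, a, s'_k) f_i\big( \bm{\hat Q}_{t + 1}(s'_k, \cdot) \big) \Big) \ .
\end{aligned}
\end{equation}

Let $\mathcal{F}_k$ be the $\sigma$-field generated by all earlier iterations together with $x_k$ and $\alpha_k$.
Given $\mathcal{F}_k$, the outcome $(s'_k, r_k)$ has law $p_t(\cdot | s, a)$, and $i_k$ is uniform on $\{1, \dots, n\}$ and independent of the outcome.
Thus actions and step sizes may depend on the past in any way, but not on the draws that follow them.
The proof in \cite{CA} relies on the same convention, through its Assumption A.2 and Lemma A.3.

\begin{theorem}[{Chen and Allen \cite[Theorem 3.3]{CA}}]\label{thm:main}
Let Assumptions \ref{asm:basic}, \ref{asm:max}, and \ref{asm:lip} hold.
Suppose there is a constant $\bar C$ such that, for all $0 \le t < H$, $s \in S$, $a \in A$,
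\begin{equation}\label{eq:rm}
\sum_{k :\, x_k = (t, s, a)} \alpha_k = \infty \ , \qquad \sum_{k :\, x_k = (t, s, a)} \alpha_k^2 \le \bar C \qquad \text{w.p. 1}.
\end{equation}
Then, w.p. 1, every entry $\hat Q^{(i, j)}_t(s, a)$ converges to $\hat Q^*_t(s, a)$ as $k \rightarrow \infty$.
\end{theorem}

The statement in \cite{CA} also asks that each triple be visited infinitely often, which already follows from Condition \eqref{eq:rm}.

The idea of the proof is to split the target in Equation \eqref{eq:update} as
\begin{equation*}
\hat Q^*_t(s, a) + w_k + \delta_k \ .
\end{equation*}
Here $w_k$ is the sampling error that would remain if the estimates at time $t + 1$ were exact, and $\delta_k$ is the effect of their inaccuracy.
The term $w_k$ has conditional mean zero and does not involve the table, so it can be averaged out without first bounding the iterates.
The term $\delta_k$ tends to 0 by induction however large the discount rate is, so no contraction is required.

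The martingale theorem that controls $w_k$ also shows that each track receives an infinite total step size.
This takes the place of \cite[Lemma A.3]{CA}, whose printed proof has a gap.
That proof groups the terms of a divergent series by dyadic size and asserts that one group has an infinite sum, which fails for the harmonic series.

\subsection{Scope of the Proof}\label{sec:scope}

The proof applies unchanged under the following weaker hypotheses. \\
(1) The rewards need only have finite variance under each $p_t(\cdot | s, a)$, since only the conditional second moment of $w_k$ must be bounded. This admits the Gaussian rewards of the gridworld in \cite{CA}. \\
(2) Assumption \ref{asm:lip} can be replaced by continuity of the $f_i$. \\
(3) Let $R$ be a set of pairs $(t, s)$ such that every transition of positive probability from a pair in $R$ with $t < H$ stays in $R$. If Condition \eqref{eq:rm} holds for these pairs and all actions, the conclusion holds on $R$. One may take $R$ to be the set of reachable pairs.

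The argument also covers the same algorithm in a classic MDP, where the index $t$ is absent and the optimal action-values solve the stationary form of Equation \eqref{eq:dp}.
Assumptions \ref{asm:max} and \ref{asm:lip} give $|f_i(\bm Q)| \le \|\bm Q\|_\infty$, so the update keeps every entry within $R_B / (1 - \gamma)$ of 0.
Hence the upper limit $L$ of the largest error in the table is finite.
In place of the induction hypothesis we have $\limsup |\delta_k| \le \gamma L$, so the proof yields $L \le \gamma L$, that is, $L = 0$ w.p. 1.

\section{The Policy Improvement Bound of TRPO}\label{sec:trpo}

The other long proof in \cite{CA} extends a bound of Schulman et al. \cite{TRPO} to NVMDPs with an infinite horizon.
For a trajectory $\tau$ starting at time $t$, put $\Gamma^\tau_{t, m} = \prod_{j = t + 1}^m \gamma_j(s_{j - 1}, a_{j - 1}, s_j)$, with $\Gamma^\tau_{t, t} = 1$.
We now use one more of the standing assumptions of \cite{CA}:

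\begin{assumption}\label{asm:Gamma}
There is a constant $\Gamma_B$ with $\sum_{m \ge t} \Gamma^\tau_{t, m} \le \Gamma_B$ for all $t$ and $\tau$.
\end{assumption}

For a policy $\pi = (\pi_0, \pi_1, \dots)$, let $V^\pi_t(s)$ and $Q^\pi_t(s, a)$ be the expectations of $\sum_{m \ge t} \Gamma^\tau_{t, m} r_m$ under $\pi$, starting from $s_t = s$ and from $(s_t, a_t) = (s, a)$, respectively.
Both are at most $\Gamma_B R_B$ in absolute value.
With the advantage $A^\pi_m(s, a) = Q^\pi_m(s, a) - V^\pi_m(s)$, TRPO approximates $V^{\pi'}_t(s) - V^\pi_t(s)$ by
\begin{equation*}
D^{\pi, \pi'}_t(s) = \E^\pi \Big[ \sum_{m \ge t} \Gamma^\tau_{t, m} \sum_a \pi'_m(a | s_m) A^\pi_m(s_m, a) \Bigm| s_t = s \Big] \ .
\end{equation*}
The error is measured in terms of the total variation distance
\begin{equation*}
\alpha_t(\pi, \pi') = \sup_{m \ge t, \, s \in S} \ \frac12 \sum_a \big| \pi'_m(a | s) - \pi_m(a | s) \big| \ .
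\end{equation*}

\begin{theorem}\label{thm:trpo}
Under Assumptions \ref{asm:basic} and \ref{asm:Gamma}, for all $\pi$, $\pi'$, $t$, and $s$,
\begin{equation*}
\big| V^{\pi'}_t(s) - V^\pi_t(s) - D^{\pi, \pi'}_t(s) \big| \le 4 \Gamma_B^3 R_B \, \alpha_t^2(\pi, \pi') \ .
\end{equation*}
\end{theorem}

Theorem 4.4 of \cite{CA} asserts such a bound for some constant, assuming in addition that $\sum_{m \ge t} (m - t) \prod_{j = t + 1}^m \max \gamma_j$ is bounded in $t$.
This condition does not follow from the standing assumptions of \cite{CA}.
For example, take $S = \{0, 1\}$, and let $\gamma_j$ equal $j / (j + 1)$ on the transition from 0 to 1 and vanish otherwise.
Then $\Gamma_B = 2$ works, and the product equals $(t + 1) / (m + 1)$, which tends to 0 as \cite{CA} requires, but the sum diverges.

Our proof starts from the performance difference lemma of Kakade and Langford \cite{KL} with the two policies interchanged, so that every trajectory follows $\pi$.
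For classic MDPs, Tomczak et al. \cite{Tom} call this form the value dependency equality, and Tang et al. \cite{Tang} expand the performance difference to all orders in $\pi' - \pi$.

\section{Conclusions and Future Work}

We have shown that the convergence of generalized Q-learning in NVMDPs reduces to scalar averaging, applied once for each table entry in order of decreasing time.
Non-stationarity and discount rates above 1 require no extra work, while the random tracks and their histories take a few lines.

The argument gives no rate of convergence, and it does not cover the constant step sizes used in the experiments of \cite{CA}.
A quantitative version that distinguishes among the target functions $f_i$ is left for future work.

\appendix
\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

We quote one textbook result: a martingale bounded in $L^2$ converges w.p. 1 \cite[Section 12.1]{Wil}.
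It is used in the following form, where $B$ and $\bar C$ are constants.

\begin{quote}
\textbf{(M)} Let $c_k$ be $\mathcal{F}_k$-measurable with $\sum_k c_k^2 \le \bar C$ w.p. 1.
Let $Z_k$ be $\mathcal{F}_{k + 1}$-measurable with $\E[Z_k \mid \mathcal{F}_k] = 0$ and $\E[Z_k^2 \mid \mathcal{F}_k] \le B$.
Then $\sum_k c_k Z_k$ converges w.p. 1.
\end{quote}

\noindent Indeed, the partial sums form a martingale whose second moments are at most $\sum_k \E[c_k^2 Z_k^2] \le B \bar C$.

The next lemma is deterministic.
Its proof absorbs the tail of the noise series into the iterate, a standard device in stochastic approximation (see Kushner and Yin \cite{KY}).

\begin{lemma}\label{lem:avg}
Let real sequences satisfy
\begin{equation}\label{eq:rec}
e_{k + 1} = (1 - b_k) e_k + b_k (w_k + \delta_k) \ ,
\end{equation}
where $b_k \in [0, 1]$, $\sum_k b_k = \infty$, and $\sum_k b_k w_k$ converges.
Then $\limsup |e_k| \le \limsup |\delta_k|$.
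\end{lemma}

\noindent\textbf{Proof:}
The tails $T_k = \sum_{m \ge k} b_m w_m$ tend to 0, and $z_k = e_k + T_k$ satisfies
\begin{equation*}
z_{k + 1} = (1 - b_k) z_k + b_k (\delta_k + T_k) \ .
\end{equation*}
Given $\varepsilon > \limsup |\delta_k|$, choose $K$ with $|\delta_k + T_k| \le \varepsilon$ for all $k \ge K$.
For these $k$ we have $|z_{k + 1}| - \varepsilon \le (1 - b_k)(|z_k| - \varepsilon)$, and therefore
\begin{equation*}
|z_k| - \varepsilon \le |z_K| \prod_{m = K}^{k - 1} (1 - b_m) \ .
\end{equation*}
The product tends to 0 because $\sum_k b_k = \infty$.
Thus $\limsup |e_k| = \limsup |z_k| \le \varepsilon$.
$\blacksquare$

\begin{restated}{\ref{thm:main}}
Under Assumptions \ref{asm:basic}, \ref{asm:max}, \ref{asm:lip} and Condition \eqref{eq:rm}, w.p. 1 every entry $\hat Q^{(i, j)}_t(s, a)$ converges to $\hat Q^*_t(s, a)$ as $k \rightarrow \infty$.
\end{restated}

\noindent\textbf{Proof:}
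We use backward induction on $t$.
The entries at time $H$ are never updated, so they always equal $\hat Q^*_H = 0$.
Assume the claim at time $t + 1$, and fix $s$, $a$, and a track $i$.

Let $e_k$ be the value of $\hat Q^{(i, 1)}_t(s, a) - \hat Q^*_t(s, a)$ just before iteration $k$, and put
\begin{equation*}
c_k = \alpha_k \ind\{x_k = (t, s, a)\} \ , \qquad b_k = c_k \ind\{i_k = i\} \ .
\end{equation*}
If $x_k \ne (t, s, a)$, set $w_k = \delta_k = 0$.
Otherwise, reading the table at iteration $k$, set
\begin{equation*}
\begin{aligned}
w_k &= r_k + \gamma_{t + 1}(s, a, s'_k) \hat V^*_{t + 1}(s'_k) - \hat Q^*_t(s, a) \ , \\
\delta_k &= \gamma_{t + 1}(s, a, s'_k) \Big( f_i\big( \bm{\hat Q}_{t + 1}(s'_k, \cdot) \big) - \hat V^*_{t + 1}(s'_k) \Big) \ .
\end{aligned}
\end{equation*}
By the update rule \eqref{eq:update}, Equation \eqref{eq:rec} holds for every $k$.

The function $f_i$ is continuous by Assumption \ref{asm:lip}.
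The induction hypothesis and Assumption \ref{asm:max} therefore give $f_i\big( \bm{\hat Q}_{t + 1}(s', \cdot) \big) \rightarrow \hat V^*_{t + 1}(s')$ w.p. 1 for each of the finitely many states $s'$.
Hence $\delta_k \rightarrow 0$ w.p. 1.

The variables $\ind\{i_k = i\} w_k$ and $\ind\{i_k = i\} - 1/n$ are bounded by a constant.
Both have mean zero given $\mathcal{F}_k$, because $w_k$ does by Equation \eqref{eq:dp}, and $i_k$ is drawn uniformly and independently.
Applying (M) to each of them shows that
\begin{equation*}
\sum_k b_k w_k \qquad \text{and} \qquad \sum_k \Big( b_k - \frac{c_k}{n} \Big)
\end{equation*}
converge w.p. 1.
Since $\sum_k c_k = \infty$, the convergence of the second series forces $\sum_k b_k = \infty$.
Lemma \ref{lem:avg}, applied to each sample path, now gives $e_k \rightarrow 0$ w.p. 1.

Finally, $\sum_k b_k = \infty$ implies that $\hat Q^{(i, 1)}_t(s, a)$ is updated infinitely often.
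The entry $\hat Q^{(i, j)}_t(s, a)$ holds its value from $j - 1$ updates earlier, and so has the same limit.
There are finitely many entries, so the induction step is complete.
$\blacksquare$

\begin{restated}{\ref{thm:trpo}}
Under Assumptions \ref{asm:basic} and \ref{asm:Gamma}, for all $\pi$, $\pi'$, $t$, and $s$,
\begin{equation*}
\big| V^{\pi'}_t(s) - V^\pi_t(s) - D^{\pi, \pi'}_t(s) \big| \le 4 \Gamma_B^3 R_B \, \alpha_t^2(\pi, \pi') \ .
\end{equation*}
\end{restated}

\noindent\textbf{Proof:}
Write $\alpha = \alpha_t(\pi, \pi')$, $\Delta V = V^{\pi'} - V^\pi$, and $\Delta Q = Q^{\pi'} - Q^\pi$.
For functions $Q_m$ on $S \times A$ and $m \ge t$, define
\begin{equation*}
(dQ)_m(s) = \sum_a \big( \pi'_m(a | s) - \pi_m(a | s) \big) Q_m(s, a) \ ,
\end{equation*}
so that $\|(dQ)_m\|_\infty \le 2 \alpha \|Q_m\|_\infty$.
Conditioning on the first action and on the first transition gives
\begin{equation*}
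\begin{aligned}
\Delta V_m(s) &= (dQ^{\pi'})_m(s) + \sum_a \pi_m(a | s) \Delta Q_m(s, a) \ , \\
\Delta Q_m(s, a) &= \E^{s' \sim p_m(\cdot | s, a)} \big[ \gamma_{m + 1}(s, a, s') \Delta V_{m + 1}(s') \big] \ .
\end{aligned}
\end{equation*}
Substitute these equations into each other repeatedly, starting at any time $u \ge t$.
The remainder at time $m$ is at most $2 \Gamma_B R_B \E^\pi[\Gamma^\tau_{u, m}]$ in absolute value.
It tends to 0 because these expectations are summable by Assumption \ref{asm:Gamma}.
Hence
\begin{align}
\Delta V_t(s) &= \E^\pi \Big[ \sum_{m \ge t} \Gamma^\tau_{t, m} (dQ^{\pi'})_m(s_m) \Bigm| s_t = s \Big] \ , \label{eq:dv} \\
\Delta Q_u(s, a) &= \E^\pi \Big[ \sum_{m > u} \Gamma^\tau_{u, m} (dQ^{\pi'})_m(s_m) \Bigm| s_u = s, a_u = a \Big] \ . \label{eq:dq}
\end{align}
Equation \eqref{eq:dq} gives $\|\Delta Q_u\|_\infty \le 2 \alpha \Gamma_B^2 R_B$ for all $u \ge t$.
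Since $\sum_a \pi'_m(a | s) A^\pi_m(s, a) = (dQ^\pi)_m(s)$, subtracting $D^{\pi, \pi'}_t(s)$ from Equation \eqref{eq:dv} replaces $Q^{\pi'}$ there by $\Delta Q$.
Therefore
\begin{equation*}
\big| \Delta V_t(s) - D^{\pi, \pi'}_t(s) \big| \le \Gamma_B \cdot 2 \alpha \cdot 2 \alpha \Gamma_B^2 R_B \ . \quad \blacksquare
\end{equation*}

\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem{Bel} D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

\bibitem{BM} V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \textit{SIAM J. Control Optim.}, 38:447--469, 2000.

\bibitem{CA} Z. Chen and T. T. Allen. Non-stationary and varying-discounting Markov decision processes for reinforcement learning. arXiv:2511.17598, 2025.

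\bibitem{DeAsis} K. De Asis, A. Chan, S. Pitis, R. S. Sutton, and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. In \textit{AAAI}, 2020. arXiv:1909.03906.

\bibitem{Hal} I. Halperin. QLBS: Q-learner in the Black-Scholes(-Merton) worlds. arXiv:1712.04609, 2017.

\bibitem{Hin} K. Hinderer. \textit{Foundations of Non-stationary Dynamic Programming with Discrete Time Parameter}. Springer, 1970.

\bibitem{JJS} T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. \textit{Neural Computation}, 6:1185--1201, 1994.

\bibitem{Jin} C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In \textit{NeurIPS}, 2018.

\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In \textit{ICML}, 2002.

\bibitem{KY} H. J. Kushner and G. G. Yin. \textit{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd edition. Springer, 2003.

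\bibitem{Lan} Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In \textit{ICLR}, 2020. arXiv:2002.06487.

\bibitem{RA} M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

\bibitem{TRPO} J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. In \textit{ICML}, 2015.

\bibitem{SL} C. Szepesv\'ari and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. \textit{Neural Computation}, 11:2017--2060, 1999.

\bibitem{Tang} Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. In \textit{ICML}, 2020.

\bibitem{Tom} M. B. Tomczak, D. Kim, P. Vrancx, and K.-E. Kim. Policy optimization through approximate importance sampling. arXiv:1910.03857, 2019.

\bibitem{Tsi} J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \textit{Machine Learning}, 16:185--202, 1994.

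\bibitem{VB} Vivek VP and S. Bhatnagar. Finite horizon Q-learning: Stability, convergence, simulations and an application on smart grids. arXiv:2110.15093, 2021.

\bibitem{Wai} M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem{WD} C. J. C. H. Watkins and P. Dayan. Q-learning. \textit{Machine Learning}, 8:279--292, 1992.

\bibitem{White} M. White. Unifying task specification in reinforcement learning. In \textit{ICML}, 2017.

\bibitem{Wil} D. Williams. \textit{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
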